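# Source Localization on Erdős–Rényi Graphs against a Monotone Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ying proved that their Short-Fat Tree (SFT) algorithm locates the source of an independent cascade (IC) on the Erdős–Rényi (ER) graph during the first two thirds of the saturation time. Their proof uses the infection probabilities only through a lower bound $q$. This paper asks how far a lower bound alone can go, by letting a monotone adversary add transmissions along arbitrary edges. Let $n$ be the number of nodes, $\mu$ the average degree and $b=\log(1/q)/\log\mu$. We assume that $q$ is bounded away from one, $q\mu\gg\log n$ and $b^2\log n\gg\log\mu$. The following limits hold for every fixed small $\epsilon>0$. $(i)$ A linear-time algorithm, the Tall-Fat Tree (TFT) algorithm, finds the source with high probability when at most $n^{1-(1+\epsilon)b^2}$ nodes are infected. $(ii)$ An adversary who sees the random transmissions in advance can defeat every algorithm with $n^{1-(1-\epsilon)b^2}$ infected nodes. When $b\to0$, as for constant $q$, infection probabilities that react only to the past are enough for this. $(iii)$ When $b\to0$, the worst-case limit of SFT is the smaller size $n^{1-(1+o(1))b/2}$, and it is attained by an IC model with fixed probabilities.

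## I. Introduction

Source localization asks for the node at which a diffusion started, given the network and one snapshot of the infected nodes. In applications the network is often known much better than the transmission mechanism. Infection probabilities differ between edges and change during an outbreak, and a source that wants to stay hidden may amplify the spread on purpose.

Zhu and Ying [1] gave a guarantee for the heterogeneous IC model on the ER random graph. Their SFT algorithm returns a Jordan infection center, that is, a node of minimum eccentricity in the infection subgraph. They proved that this node is the source up to two thirds of the saturation time, when at most about $n^{2/3}$ nodes are infected. Their proof needs only a lower bound $q$ on the infection probabilities, and their experiments suggest that knowing the probabilities adds little. This raises a question. *If a lower bound is all that is known, how large an outbreak can be traced to its source, and is the Jordan center the right way to trace it?*

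We answer it in a semi-random model. Each edge transmits with probability $q$, and an adversary may add further transmissions along edges of the graph. Put $b=\log(1/q)/\log\mu$. All results assume that $q$ is bounded away from one, $q\mu\gg\log n$ and $b^2\log n\gg\log\mu$. For constant $q$, this means $\mu\gg\log n$ and $\log\mu\ll(\log n)^{1/3}$.

1. We propose the TFT algorithm, which returns the root of the *tallest* tree of nearly full branching $q\mu$ in the infection subgraph. It runs in linear time. Against every adversary, it recovers the source and the infection duration as long as the infected fraction is at most $n^{-(1+\epsilon)b^2}$.

2. We show that the exponent $b^2$ is optimal.
   - An adversary who sees the random transmissions and adds live edges can hide the source at an infected fraction of $n^{-(1-\epsilon)b^2}$.
   - An IC model whose probabilities depend only on the past can hide it at $n^{-(1-\epsilon)b^2/(1+b)}$. This also matches TFT when $b\to0$.

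3. We show that SFT is correct up to an infected fraction of $n^{-(1+\epsilon)b(1+b)/2}$. For $b\le1/3$, it fails at $n^{-(1-\epsilon)b/(2+b)}$ in the fixed-probability model of [1], for probabilities chosen with knowledge of the graph and the source.

Table I summarizes the case of constant $q$. Our impossibility results do not cover fixed probabilities with independent edges. In that model we prove the guarantees and the failure of SFT, but not that TFT is optimal.

**Table I.** Worst-case results for constant $q$.

| | Infected fraction | Running time |
|---|---|---|
| SFT, guarantee of [1] | $n^{-1/3-o(1)}$ | quadratic |
| SFT, exact limit | $n^{-(1+o(1))b/2}$ | quadratic |
| TFT | $n^{-(1+o(1))b^2}$ | linear |
| Limit of all algorithms, adaptive probabilities | $n^{-(1+o(1))b^2}$ | any |

### A. Related Work

Shah and Zaman [2] began the mathematical study of source detection. The Jordan center was derived as an estimator on trees in [3], and [4] showed that it plays this role in several diffusion models. On the ER random graph, the closest work is [1], followed by [5] for several sources and partial observations. Berenbrink et al. [6] found phase transitions for the IC model on trees, which carry over to sparse random graphs while the cascade is tree-like. Shah et al. [7] bounded the detection accuracy in terms of cycles in the infection subgraph. Trees hidden in ER noise are studied in [8], [9]. None of these works gives a threshold against an adversary.

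Monotone adversaries were introduced for graph problems in [10], [11]. Moitra, Perry and Wein [12] showed that they can move an information-theoretic threshold. Uncertain IC probabilities have been studied in influence maximization [13], [14]. Fanti et al. [15] hide a source by holding back transmissions so that the infection is centered on a virtual source. Our impossibility proofs borrow the idea of a virtual source, but our adversary cannot hold anything back.

TFT performs the usual $k$-core peeling [16] in rounds. These rounds have been used to describe networks [17] and to order the nodes of growing networks [18]. Our contribution is the analysis of this procedure as a source estimator. The count of non-tree edges in Appendix E adapts the collision edges of [1].

Section II presents the model and the algorithm. Section III states the main results and explains the proofs, which are given in the appendices.

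## II. Model and Algorithm

### A. Model

Let $G$ be the ER random graph with node set $V$, $|V|=n$, and edge probability $p$. Define
$$\mu=np,\qquad \lambda=q\mu,\qquad b=\frac{\log(1/q)}{\log\mu},\qquad D=\frac{\log n}{\log\mu}.$$
Thus $\lambda=\mu^{1-b}$, and $D$ is roughly the typical distance in $G$. For a graph $H$, write $d_H$ for its distance, $B_H(S,j)$ for the set of nodes within distance $j$ of $S$, and $N_H[S]=B_H(S,1)$. The abbreviation w.h.p. means with probability $1-o(1)$.

Let $\Lambda$ contain each edge of $G$ independently with probability $q$. A diffusion from the source $s$ is a sequence of infected sets $I_0=\{s\},I_1,I_2,\dots$. It is *admissible* if
$$N_\Lambda[I_j]\subseteq I_{j+1}\subseteq N_G[I_j]\qquad\text{for all }j.$$
So the edges of $\Lambda$ always transmit, and the other edges of $G$ transmit whenever the adversary likes. The estimator sees $G$, $q$ and the snapshot $I=I_t$. It does not see $\Lambda$ or $t$. The induced graph $G[I]$ is the *infection subgraph*.

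We use three special cases.

- **Fixed probabilities.** This is the IC model of [1]. A newly infected node attacks each healthy neighbor once. The attack across edge $e$ succeeds independently with probability $q_e\in[q,1]$.
- **Adaptive probabilities.** The attacks are the same, but the probabilities in $[q,1]$ are chosen at the start of each slot. They may depend on $G$, $s$, the outcomes of earlier attacks, and private randomness.
- **Added live edges.** After seeing $G$, $\Lambda$ and $s$, the adversary picks a graph $\Lambda^+$ with $\Lambda\subseteq\Lambda^+\subseteq G$. Then $I_j=B_{\Lambda^+}(s,j)$.

The first two cases are admissible under the usual coupling. Give each edge a uniform variable, use it to decide the single attack across that edge, and put the edge in $\Lambda$ if the variable is at most $q$.

**Standing assumption.** Throughout, $q\le q_0$ for a constant $q_0<1$, $\lambda/\log n\to\infty$, and $b^2D\to\infty$.

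Besides constant $q$, this allows a constant $b\in(0,1)$ when $\mu=n^{o(1)}$ and $\mu^{1-b}\gg\log n$.

### B. The Tall-Fat Tree Algorithm

Set $k=\lceil\lambda-4\sqrt{\lambda\log n}\rceil$.

> **Algorithm 1: The Tall-Fat Tree Algorithm**
>
> **Input:** $G[I]$ and $k$. **Output:** estimates of $s$ and $t$.
>
> 1. Set $F_0=I$ and $i=0$.
> 2. Let $F_{i+1}$ be the set of nodes of $F_i$ with at least $k$ neighbors in $F_i$.
> 3. If $F_{i+1}$ is empty or equals $F_i$, return any node of $F_i$ and the number $i$. Otherwise increase $i$ and go to step 2.

A node $v$ lies in $F_i$ exactly when the complete $k$-ary tree of height $i$ can be mapped into $G[I]$ with its root at $v$, edges going to edges, and siblings going to distinct nodes. This explains the name. SFT looks for the shortest tree that *covers* the infected nodes, while TFT looks for the tallest fat tree *contained* in them.

**Remark:** On a tree with $k=2$, the algorithm strips leaves and returns a Jordan center. The two principles differ when the graph has cycles.

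**Theorem 1.** *TFT runs in time $O(|I|+\deg(I))$, where $\deg(I)$ is the total degree of $I$ in $G$.*

The proof is in Appendix A. The bound for SFT in [1] is $O(|I|\deg(I))$.

## III. Main Results

### A. Main Result 1 (Detection against Every Adversary)

**Theorem 2.** *Fix $\epsilon>0$. W.h.p., $G$ and $\Lambda$ have the following property. For every source $s$, every admissible diffusion and every $t$ with*
$$|I_t|\le n^{1-(1+\epsilon)b^2},$$
*TFT returns $s$ and $t$.*

The proof is in Appendix B. The source always survives $t$ rounds. Suppose that another node does too. Then there is a false fat tree, and the real diffusion must have infected all of it.

The real diffusion needs about $D$ slots to reach such a tree by other routes. By that depth the tree has $\lambda^D=n^{1-b}$ nodes. The infection paths to so many nodes remain essentially distinct for their last $bD$ steps. Every node at the start of these last steps has about $\lambda^{bD}$ infected descendants, which the adversary cannot suppress. The total is $n^{1-b}\,n^{b(1-b)}=n^{1-b^2}$.

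### B. Main Result 2 (The Matching Impossibility Result)

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $K\ge0$, and let the source be uniform. There are a deterministic time $t$ and a rule for adding live edges such that:*

- *w.h.p., $|I_t|\le n^{1-(1-\epsilon)b^2}$;*
- *every list of at most $\lambda^K$ nodes computed from $G$ and $I_t$ contains the source with probability $o(1)$.*

*This holds even if the estimator knows $t$, the rule and $\Lambda$.*

The proof is in Appendix C. The adversary picks a hub near the source. From the hub it routes the infection to every node that any source near the hub would have infected through $\Lambda$. The snapshot then depends on the source only through the hub.

### C. Main Result 3 (Impossibility with Adaptive Probabilities)

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and an integer $M\ge2$, and let the source be uniform. There are a deterministic time $t$ and an IC model with adaptive probabilities in $\{q,1\}$ such that:*

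- *w.h.p., $|I_t|\le n^{1-(1-\epsilon)b^2/(1+b)}$;*
- *every estimator, even one that knows $t$ and the rule, finds the source with probability at most $1/M+o(1)$.*

The proof is in Appendix D. The adversary cannot predict which nodes will be infected. Shortly before the observation, it therefore routes the infection to all nodes that could still be infected from any of $M$ candidate sources.

**Remark 1:** When $b\to0$, Theorems 2 and 4 match, so seeing the transmissions in advance does not change the leading exponent. For constant $b$, they leave a gap for adaptive probabilities.

### D. Main Result 4 (The Limit of the Short-Fat Tree Algorithm)

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$.*

*(i) W.h.p., for every source, every admissible diffusion and every $t$ with $|I_t|\le n^{1-(1+\epsilon)b(1+b)/2}$, the source is the only Jordan center of $G[I_t]$.*

*(ii) Let $b\le1/3$ and fix a source $s$. There are a time $t$ and fixed probabilities $q_e\in\{q,1\}$, depending on $G$ and $s$, such that w.h.p. $|I_t|\le n^{1-(1-\epsilon)b/(2+b)}$ and $s$ is not a Jordan center of $G[I_t]$.*

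The proofs are in Appendices E and F. In (ii), a small part of the network transmits perfectly and is reached late. Its root has shortcuts to the rest of the infection, and so has smaller eccentricity than the source. No tie-breaking rule can repair this, even with the probabilities known. For small $\epsilon$, TFT succeeds on the same instance.

**Remark 2:** For constant $q$, Theorems 2 and 5(i) apply whenever $t\le(1-b)D$, since then $|I_t|\le n^{1-b+o(b)}$. Under our standing assumption, this extends the range $\frac23t_u$ of [1] to $(1-o(1))t_u$, where $t_u=\lceil\log n/\log\lambda\rceil+2$ is the saturation time.

## IV. Conclusions

Under the standing assumption, a lower bound on the infection probabilities suffices to trace outbreaks of size $n^{1-(1+o(1))b^2}$ on the ER random graph. A linear-time algorithm attains this size, a monotone adversary prevents any improvement, and for $b\le1/3$ the Jordan center falls short of it. The exact limits for fixed probabilities, and for adaptive probabilities at constant $b$, remain open.

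## Appendix A: Proof of Theorem 1

Store for each node its number of neighbors that have not been removed. When a node is removed, decrease the counters of its neighbors. Queue a neighbor for the next round when its counter first falls below $k$. Each node is removed once and each edge is handled at most twice. ∎

## Appendix B: Proof of Theorem 2

We first fix notation for all the appendices. Let
$$\Delta=\mu+4\sqrt{\mu\log n},\qquad \lambda_+=\lambda+4\sqrt{\lambda\log n},\qquad \eta=\frac{9}{b^2D},\qquad n_0=n^{1-b^2/2},$$
$$g=\frac{k-10\log n-2}{1+\eta}-1,\qquad \theta=\frac{\log g}{\log\Delta}.$$
By the standing assumption, $\eta\to0$, $\Delta=(1+o(1))\mu$, and $g$ and $\lambda_+$ are $(1+o(1))\lambda$. Since $q\le q_0$, it follows that $1-\theta=(1+o(1))b$. We often use
$$\log n=o(\mu),\qquad \mu^{O(1)}=n^{o(b^2)},\qquad (1+o(1))^{D}=n^{o(b)}.$$
The *cycle rank* of a graph is the number of edges outside a maximal spanning forest. It cannot increase on passing to a subgraph.

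**Lemma 1.** *The following hold w.h.p.*

- **(G1)** *Closed neighborhoods have at most $\Delta$ nodes in $G$ and at most $\lambda_+$ nodes in $\Lambda$. The minimum degree is $(1-o(1))\mu$ in $G$ and at least $k$ in $\Lambda$.*
- **(G2)** *Every set of $v\le n_0$ nodes spans at most $(1+\eta)v$ edges of $G$.*
- **(G3)** *Let $S,Z$ be disjoint, with $1\le|S|\le|Z|\le n/\mu$, and let $|S|\Delta^\ell\le n/\mu$. Then there are at most $10|Z|\log n$ ordered adjacent pairs $(z,w)$ with $z\in Z$ and $w\in Z\cup B_{G-Z}(S,\ell)$.*
- **(G4)** *For every nonempty $S$ and every $\ell$, the graph induced on $B=B_G(S,\ell)$ has cycle rank at most $4p|B|^2+3|S|\log n$.*

The proof is in Appendix G. The rest of this appendix is deterministic, given (G1)–(G3).

Suppose that $Z\subseteq F$, $|F|\le n_0$, and the nodes of $Z$ have on average at least $\kappa$ neighbors in $F$. By (G2), $Z$ spans at most $2|Z|$ edges, so $F$ spans at least $(\kappa-2)|Z|$ edges. Applying (G2) to $F$ gives
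$$|F|\ge\frac{\kappa-2}{1+\eta}\,|Z|.\tag{1}$$

Consider decreasing sequences $I=P_0\supseteq P_1\supseteq\dots\supseteq P_t$.

- Call the sequence *fat* if every node of $P_{i+1}$ has at least $k$ neighbors in $P_i$, for each $i<t$.
- Call it *short* if $|P_t|=1$ and $P_i\subseteq N_G[P_{i+1}]$ for each $i<t$.

If $|I|\le n_0$, then by (1) a fat sequence satisfies
$$|P_i|\ge g|P_{i+1}|.\tag{2}$$
For an admissible diffusion, the sequence $A_i=I_{t-i}$ is both fat and short.

**Lemma 2.** *Let $|I|\le n_0$. Let $(P_i)$ be fat and $(Q_i)$ be short, with $P_0=Q_0=I$ and $P_t\not\subseteq Q_t$. Then there is an $i<t$ such that $Z=P_{i+1}\setminus Q_{i+1}$ has the following properties.*

- *(a) There are more than $10|Z|\log n$ adjacent pairs in $Z\times Q_i$.*
- *(b) $\Delta^{t-i}>n/\mu$ and $|Z|\ge n^\theta/\mu^2$.*
- *(c) $|Q_{i+\ell}|>|Z|$ for every $\ell\ge1$ with $|Z|\Delta^\ell\le n/\mu$.*

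*Proof.* Put $Y_i=P_i\setminus Q_i$. Call a level $i<t$ *attached* if $Y_{i+1}\times Q_i$ contains more than $10|Y_{i+1}|\log n$ adjacent pairs.

If level $i$ is not attached, the nodes of $Y_{i+1}$ have on average at least $k-10\log n$ neighbors in $Y_i$. Applying (1) to $Y_{i+1}\subseteq Y_i\cup Y_{i+1}$ then gives $|Y_i|\ge g|Y_{i+1}|$.

Since $Y_t\ne\emptyset$ and $Y_0=\emptyset$, some level is attached. Let $i$ be the largest one and put $m=t-i$. Then $Z=Y_{i+1}$ satisfies (a), and $|Z|\ge g^{m-1}$.

Let $1\le\ell\le m$ and $S=Q_{i+\ell}$. By shortness, each $w\in Q_i$ is joined to $S$ by a path of length at most $\ell$ whose other nodes lie in $Q_{i+1}$. These other nodes are outside $Z$. Hence $S$ is disjoint from $Z$, and $Q_i\subseteq Z\cup B_{G-Z}(S,\ell)$. By (a) and (G3),
$$|S|>|Z|\qquad\text{or}\qquad|S|\Delta^\ell>n/\mu.\tag{3}$$

For $\ell=m$ we have $|S|=1$, so (3) gives $\Delta^m>n/\mu$. Therefore $|Z|\ge\Delta^{\theta m}/g\ge n^\theta/\mu^2$, which proves (b).

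If $|Z|\Delta^\ell\le n/\mu$, then $\ell<m$ by (b). In this case $|S|\le|Z|$ would contradict (3). This proves (c). ∎

We now prove the theorem. Define $F_i$ for all $i$ by step 2 of the algorithm. This sequence is fat, and $A_i\subseteq F_i$ by induction, so $s\in F_t$.

Suppose that $F_t\ne\{s\}$. Apply Lemma 2 with $P=F$ and $Q=A$. Let $\ell$ be the largest integer with $|Z|\Delta^\ell\le n/\mu$. It is at least one because $|Z|\le n_0$. By (2), (c) and (b),
$$|I|\ge g^\ell|A_{i+\ell}|>\Delta^{\theta\ell}|Z|\ge\Big(\frac{n}{\mu\Delta|Z|}\Big)^{\theta}|Z|\ge\frac{n^{\theta+\theta(1-\theta)}}{\mu^5}=n^{1-(1+o(1))b^2}.$$
This contradicts the hypothesis. So $F_t=\{s\}$ and $F_{t+1}=\emptyset$, and the algorithm returns $s$ and $t$. ∎

## Appendix C: Proof of Theorem 3

Fix an integer $R>K$ and set $t=\lfloor D\rfloor+R+5$. We work on the event of Lemma 1. If this event or any later high-probability event fails, the adversary adds no edges.

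**The hub.** By (G1) and (1), every sphere of radius $R$ in $\Lambda$ has between $g^R/2$ and $\lambda_+^R$ nodes. The adversary picks $c$ uniformly from the sphere of radius $R$ around $s$. Given $G$ and $\Lambda$, each node then has probability at most $3/n$ of being $c$. So an event that holds w.h.p. for a fixed node also holds w.h.p. for $c$.

Since $\mathbb E|B_G(v,j)|\le2\mu^j$ for a fixed node $v$, Markov's inequality shows that w.h.p.
$$|B_G(c,j)|\le\mu^{j+1}\qquad\text{for all }j\le\log n.\tag{4}$$

**The routes.** Let $X=B_\Lambda(c,t+R)$. Then $B_\Lambda(s,t)\subseteq X$ and $|X|\le\lambda_+^{t+R}\le n/\mu^2$.

Form a directed graph as follows. Edges of $\Lambda$ may be used in both directions. Other edges of $G$ may be used only when leaving $c$ or a node outside $X$. Let $\delta(v)$ be the directed distance from $c$ to $v$. We claim that w.h.p.
$$\delta(x)\le t-R\qquad\text{for all }x\in X.\tag{5}$$

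To see this, fix $c$ and expose $X$ by a breadth-first search in $\Lambda$. No pair outside $X$ is exposed. The pairs between $X$ and its complement are edges of $G$ independently, each with probability at least $(1-q)p$. So w.h.p. every node of $X$, including $c$, has a neighbor outside $X$. By Lemma 3 in Appendix G, a neighbor of $c$ outside $X$ reaches all of $G-X$ within $\lfloor D\rfloor+3$ steps. This proves (5).

Let $T$ be a tree of shortest directed paths from $c$ to the nodes of $X$, chosen as a function of $(G,\Lambda,c)$. Define
$$\sigma(v)=\min_{y\in T}\big(R+\delta(y)+d_\Lambda(y,v)\big),\qquad \tau(v)=\min\{\sigma(v),d_\Lambda(s,v)\}.$$
For $y\in T$, the triangle inequality gives $\sigma(y)=R+\delta(y)\le t$. The adversary forms $\Lambda^+$ by adding to $\Lambda$ every edge $uv$ of $T$ with $|\tau(u)-\tau(v)|\le1$.

**The infection times.** We show that $\tau=d_{\Lambda^+}(s,\cdot)$. The function $\tau$ vanishes only at $s$ and changes by at most one along each edge of $\Lambda^+$. It therefore suffices to find, for each $v\neq s$ with $\tau(v)<\infty$, a $\Lambda^+$-neighbor with smaller $\tau$.

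If $\tau(v)=d_\Lambda(s,v)$ or $v\notin T$, take the preceding node on the relevant shortest path in $\Lambda$.

Otherwise $v\in T$ and $\tau(v)=\sigma(v)<d_\Lambda(s,v)$, so $v\ne c$. Its parent $u$ in $T$ has $\tau(u)\le\sigma(u)=\tau(v)-1$. If $uv\in\Lambda$, we are done. If not, then $u=c$ or $u\notin X$. In both cases $d_\Lambda(s,u)\ge\sigma(u)$, so $\tau(u)=\tau(v)-1$ and $uv\in\Lambda^+$.

Since $B_\Lambda(s,t)\subseteq X\subseteq T$, we conclude that $I_t=\{v:\sigma(v)\le t\}$. This set is a function of $(G,\Lambda,c)$.

**The size.** Let $a=\log\lambda_+/\log\mu$, so that $1-a=(1+o(1))b$. By (4), the number of nodes of $T$ at depth $j$ is at most
$$\min\{|X|,\mu^{j+1}\}\le\mu|X|^{1-a}\lambda_+^j.$$
Each of them accounts for at most $\lambda_+^{t-j}$ infected nodes. Since $\lambda_+^D=n^a$,
$$|I_t|\le(t+1)\mu|X|^{1-a}\lambda_+^t\le\mu^{O(1)}n^{a(2-a)}=n^{1-(1+o(1))b^2}.$$

**The list.** Given $G$ and $\Lambda$, each pair $(s,c)$ has probability at most $2/(ng^R)$. Outside an event of probability $o(1)$, the list depends only on $(G,\Lambda,c)$ and the estimator's own randomness. It therefore contains $s$ with probability at most $2\lambda^K/g^R+o(1)=o(1)$. ∎

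## Appendix D: Proof of Theorem 4

Set
$$t=\lfloor D\rfloor+5,\qquad \ell=\Big\lfloor\frac{(1-\epsilon/2)\,bD}{1+b}\Big\rfloor,\qquad j_0=t-\ell.$$

**The candidates.** The adversary picks a uniform neighbor $c$ of $s$, and then $M-1$ further uniform distinct neighbors of $c$. It lists these and $s$ in random order as $s_1,\dots,s_M$.

By (G1), the resulting law is within total variation $o(1)$ of the following one. Choose distinct nodes $c,s_1,\dots,s_M$ uniformly, condition $G$ to contain the edges $cs_i$, and choose the source uniformly among the $s_i$. Indeed, given a typical $G$, each possible choice has probability $(1+o(1))/(Mn\mu^M)$ under both laws. We use the second law. The bound (4) holds w.h.p. as before.

We construct $M$ cascades, the $i$th from $s_i$, whose snapshots agree w.h.p. They share independent Bernoulli($q$) coins indexed by ordered pairs and slots. An attack with probability $q$ is decided by its coin.

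The probabilities used in a slot will depend only on coins of earlier slots. From the viewpoint of one cascade, each such coin is either the outcome of an earlier attack or can be drawn privately. So each cascade is an IC model with adaptive probabilities. W.h.p., no node has more than $\lambda_+-1$ successful coins along its edges in any slot up to $t$.

**Phase 1 (until time $j_0$).** In slot 1, $s_i$ attacks $c$ with probability one. A node is *common* if it has the same infection time in all $M$ cascades. Common nodes attack with probability one. All other attacks have probability $q$.

Let $J_j$ be the set of nodes infected by time $j$ in at least one cascade. Let $C_j$ be the set of common nodes infected at time $j$, and let $X_j$ be the set of nodes of $J_j$ that are not common.

We have $c\in C_1$, and every neighbor of $C_j$ outside $J_j$ belongs to $C_{j+1}$. Consequently, every node of $X_{j+1}\setminus X_j$ is infected through a coin of a node of $X_j$. This gives
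$$|X_j|\le M\lambda_+^j.$$
The common nodes infected by time $j$ lie in $B_G(c,j+1)$, so there are at most $\mu^{j+2}$ of them. In particular, $|J_{j_0}|\le n/\mu^2$.

Write $C=C_{j_0}$, $X=X_{j_0}$ and $W=V\setminus J_{j_0}$. Expose $G$ only through the outcomes of attacks. The pairs between $C_j$ and $V\setminus J_j$ are then unexposed at time $j$, and the pairs inside $C\cup W$ are unexposed at time $j_0$.

Apply Lemma 3 to the fronts $C_1,\dots,C_{j_0}$, followed by the breadth-first layers from $C$ in $G[C\cup W]$. It shows that w.h.p. every node of $W$ is within distance $\ell-1$ of $C$ in $G[C\cup W]$.

A node of $X$ has attacked each node of $W$ at most $M$ times, always with probability $q$ and without success. These pairs are therefore edges independently, each with probability at least $(1-q)^Mp$. So w.h.p. every node of $X$ has a neighbor in $W$.

**Phase 2 (from time $j_0$ to $t$).** Let $\Gamma$ be the directed graph formed by the edges of $G$ from $C\cup W$ to $W\cup X$. Let $Y$ be the set of nodes of $W\cup X$ within $G$-distance $\ell$ of $X$. Take a forest of shortest paths in $\Gamma$ from $C$ to the nodes of $Y$, and call its arcs *forced*. Its depth is at most $\ell$.

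Define a reference cascade $(U_j)$ on $\Gamma$ with $U_{j_0}=C$. Forced arcs succeed with probability one, and other arcs use the coins. Each node of the forest is reached at time $j_0$ plus its depth, so $Y\subseteq U_t$.

Now consider cascade $i$. Among the nodes infected at time $j_0$ or later, call a node *regular* if it lies in $C\cup W$ and is infected exactly when it joins the reference cascade. Call the others *irregular*. Regular nodes attack as in the reference cascade. Irregular nodes attack with probability one.

We prove two claims by induction on $j\ge j_0$.

1. *Every node of $U_j$ is infected by time $j$ in cascade $i$.* Suppose $v$ joins the reference cascade through $u\in C\cup W$. If $u$ is regular, the same attack succeeds in cascade $i$, unless $v$ is already infected. Otherwise $u$ was infected earlier, but not before time $j_0$. It is then irregular and has infected all its healthy neighbors.

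2. *An irregular node infected at time $j$ is within distance $j-j_0$ of $X$.* At time $j_0$, the irregular nodes lie in $X$. By the first claim, a node infected by a regular node is regular or lies in $X$. An attack by an irregular node increases the distance from $X$ by at most one.

Thus all irregular nodes lie in $Y\subseteq U_t$. Since also $X\subseteq U_t$, the snapshot of cascade $i$ is exactly $J_{j_0}\cup U_t$. This does not depend on $i$, so every estimator succeeds with probability at most $1/M+o(1)$.

**The size.** The forest has at most $|Y|$ nodes at each depth, so $|U_{j+1}|\le\lambda_+|U_j|+|Y|$. Also $|Y|\le M\lambda_+^{j_0}\Delta^\ell$. Hence
$$|J_{j_0}\cup U_t|\le\mu^{O(1)}\big(\mu^{j_0}\lambda_+^\ell+\lambda_+^t\Delta^\ell\big).$$
The first term is
$$\mu^{O(1)}n(\lambda_+/\mu)^\ell=n^{1-(1-\epsilon/2+o(1))b^2/(1+b)}.$$
The second term is
$$n^{1-b+(1-\epsilon/2)b/(1+b)+o(b)}\le n^{1-b^2/(1+b)}.$$
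This proves the theorem. ∎

## Appendix E: Proof of Theorem 5(i)

Assume (G1)–(G4). The source has eccentricity at most $t$ in $G[I]$. Suppose that some $c\ne s$ also has eccentricity at most $t$. Apply Lemma 2 with $P_i=A_i$ and $Q_i=B_{G[I]}(c,t-i)$.

Take a breadth-first tree of $G[I]$ from $c$. For a pair $(z,w)\in Z\times Q_i$, the node $z$ is at least as deep as $w$, so it is not the parent of $w$. Thus at most $|Z|$ of the adjacent pairs in (a) are tree edges. Each edge is counted at most twice, so the cycle rank of $G[I]$ is at least $|Z|$. By (b), it is at least $N=n^\theta/\mu^2$.

Let $\ell$ be the largest integer with $N\Delta^{2\ell}\le n/\mu$. Then $0\le\ell\le t$, by $N\le n_0$ and (b). Put $S=A_\ell$, so that $I\subseteq B_G(S,\ell)$. By (G1) and (G4),
$$N\le4p|S|^2\Delta^{2\ell}+3|S|\log n\le\frac{4|S|^2}{N}+3|S|\log n.$$
Hence $|S|\ge N/(10\log n)$. By (2),
$$|I|\ge g^\ell|S|\ge\mu^{-O(1)}N\Big(\frac nN\Big)^{\theta/2}=\mu^{-O(1)}n^{\theta(3-\theta)/2}=n^{1-(1+o(1))b(1+b)/2}.$$
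This contradicts the hypothesis. ∎

## Appendix F: Proof of Theorem 5(ii)

Put $\gamma=(1-\epsilon/2)b/(2+b)$ and
$$\rho=\lfloor(1-\gamma)D\rfloor,\qquad t=\Big\lfloor\frac{(1-\gamma)D}{1-b}\Big\rfloor,\qquad h=\Big\lceil\frac{(\gamma+\epsilon b/16)D}{1-b}\Big\rceil,\qquad r=\rho+2h+1.$$
Up to factors $n^{o(b)}$,
$$\mu^\rho=\lambda^t=n^{1-\gamma},\qquad \lambda^h=n^{\gamma+\epsilon b/16},\qquad \lambda^{t-r}=n^{3\epsilon b/8}.\tag{6}$$
Since $b\le1/3$, we also have $\Delta\le\lambda^2/2$.

**The probabilities.** Build a path of length $t-\rho$ from $s$, each time scanning the nodes off the path until a neighbor is found. Let $c$ be its last node. Then run a breadth-first search of depth $\rho$ from $c$, avoiding the other nodes of the path. Call the resulting tree the *hub tree*, and let $H$ be its union with the path.

Set $q_e=1$ on $H$ and $q_e=q$ elsewhere. Every exposed pair is either in $H$ or a non-edge, and the other pairs are still independent with probability $p$. All of $H$ is infected by time $t$. By (G1), (1) and $t=o(\mu)$, w.h.p. the hub tree has $n^{1-\gamma-o(b)}$ nodes at depth $\rho$.

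Let $L=\Lambda\cup H$ be the live-edge graph, and write $d=d_L$.

**The size.** Let $\Phi=\sum_\pi\lambda^{-|\pi|}$, where the sum is over self-avoiding paths $\pi$ in $L$ from $s$ of length at most $2t$. Let $f(y)=\sum_z\lambda^{-d_H(y,z)}$, with $f(y)=1$ for $y\notin H$. When the degrees in $H$ are at most $\Delta$,
$$f(s)\le(t+1)(1+\Delta^\rho\lambda^{-t})=n^{o(b)},\qquad \sum_yf(y)\le n+(t+1)^3\Delta^\rho=(1+o(1))n.$$

For the second bound, group pairs of nodes of $H$ by their last common ancestor.

- There are at most $\Delta^{\rho-j}$ ancestors at depth $\rho-j$ of the hub tree. Each contributes at most $(t+1)^2(\Delta/\lambda)^{2j}\le(t+1)^2\Delta^j$.
- Each ancestor on the path contributes at most $(t+1)^2(\Delta/\lambda)^{2\rho}\le(t+1)^2\Delta^\rho$.

A path in $L$ alternates between possibly trivial segments of $H$ and distinct edges outside $H$. Each of the latter is live with probability at most $\lambda/n$. Therefore
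$$\mathbb E[\Phi\mid H]\le f(s)\sum_{j\le2t}\Big(\frac1n\sum_yf(y)\Big)^j=n^{o(b)}.$$
By Markov's inequality, $\Phi=n^{o(b)}$ w.h.p. Hence
$$|I|\le\lambda^t\Phi=n^{1-\gamma+o(b)}\le n^{1-(1-\epsilon)b/(2+b)}\le n_0.$$
By (2), we also have $|I|\ge g^t=n^{1-\gamma-o(b)}$.

From now on, condition on $H$ and $L$. The edges of $G$ outside $L$, which we call *dead*, are independent and have probability at most $p$. For unexposed pairs outside $L$, the probability is at least $(1-q)p$.

**The eccentricity of $c$ is at most $r$.** Let $u\in I_{t-h}$. The ball $B_L(u,h)$ lies in $I$ and has at least $g^h$ nodes by (1). If it meets the hub tree, then $u$ is within distance $\rho+h$ of $c$ in $G[I]$.

Otherwise, consider the pairs consisting of a node of the ball outside $H$ and a node at depth $\rho$ of the hub tree. They are unexposed. By (6), either one of them is live, or the expected number of edges among them is at least $n^{\epsilon b/16-o(b)}\ge2\log n$. So one of them is an edge with probability at least $1-n^{-2}$.

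W.h.p., then, all of $I_{t-h}$ is within distance $\rho+h+1$ of $c$ in $G[I]$. Every infected node is within distance $h$ of $I_{t-h}$ in $G[I]$, which proves the claim.

**The eccentricity of $s$ exceeds $r$.** Define
$$\Psi=\sum_{y\in I}\ \sum_{z:\,d(y,z)\le t}\lambda^{-d(y,z)}.$$
For each pair $(y,z)$ in this sum, take shortest paths in $L$ from $s$ to $y$ and from $y$ to $z$. Let $w$ be the last node of the second path that lies on the first. Going from $s$ to $w$ and then to $z$ gives a self-avoiding path $\pi$ with
$$|\pi|+2d(w,y)=d(s,y)+d(y,z)\le t+d(y,z).$$
The triple $(\pi,w,y)$ determines $(y,z)$. Also $\sum_y\lambda^{-2d(w,y)}\le\sum_j(\Delta/\lambda^2)^j\le2$. It follows that
$$\Psi\le2(2t+1)\lambda^t\Phi,\qquad\text{so}\qquad p\Psi\le n^{-\gamma+o(b)}\le\tfrac12.$$

A shortest path from $s$ in $G[I]$ alternates between live segments and distinct dead edges. Each live segment starts at an infected node and is at least as long as the $L$-distance between its ends. Summing over the number $j$ of dead edges and over the ends of the segments gives
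$$\mathbb E\big[\,|B_{G[I]}(s,r)|\ \big|\ H,L\big]\le\lambda^r\Phi\sum_{j\ge0}(p\Psi)^j\le2\lambda^r\Phi.$$
By (6), the right side is $o(|I|)$. So w.h.p. some infected node is farther than $r$ from $s$, and $s$ is not a Jordan center. ∎

## Appendix G: Necessary Inequalities

We use the following Chernoff bounds for a sum $X$ of independent Bernoulli variables with mean $m$.

- For $y\ge m$, $\Pr(X\ge y)\le(em/y)^y$. This is at most $e^{-y}$ when $y\ge e^2m$.
- For $m\ge9\log n$, $\Pr(|X-m|\ge3\sqrt{m\log n})\le2n^{-3}$.

*Proof of Lemma 1.* Property (G1) follows from the second bound.

For (G2), the expected number of violating sets of size $v$ is at most
$$\Big(\frac{en}{v}\Big)^v(2vp)^{(1+\eta)v}=\big[2e\mu\,(2vp)^\eta\big]^v.$$
For $v\le n_0$ we have $2vp\le n^{-b^2/3}$, so $(2vp)^\eta\le\mu^{-3}$. The sum over $v$ is therefore $o(1)$.

For (G3), fix $S$, $Z$ and $\ell$, and condition on $G-Z$. This determines $B=B_{G-Z}(S,\ell)$, which has at most $n/\mu$ nodes on (G1). If $|B|\le n/\mu$, the number of edges from $Z$ to $Z\cup B$ is binomial with mean at most $2|Z|$. It exceeds $5|Z|\log n$ with probability at most $n^{-5|Z|}$. Each edge gives at most two ordered pairs. There are at most $n^{2z+1}$ choices of $(S,Z,\ell)$ with $|Z|=z$, so the union bound applies.

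For (G4), fix $S$ and $\ell$, and expose a breadth-first forest of depth $\ell$ from $S$. The other pairs in $B$ are then edges independently, each with probability at most $p$. The number of these edges bounds the cycle rank. By the first Chernoff bound, it exceeds $4p|B|^2+3|S|\log n$ with probability at most $n^{-3|S|}$. A union bound over $S$ and $\ell\le n$ completes the proof. ∎

**Lemma 3.** *Consider a search of $G$ whose first front is a single node. Suppose that:*

- *the pairs between the current front and the unused nodes are always unexposed;*
- *each front contains all unused neighbors of the previous front;*
- *at most $n/\mu^2$ nodes are used up in any other way, all before some front exceeds $n/\mu^2$ nodes.*

*Then w.h.p. every node is reached or used up within $\lfloor D\rfloor+3$ steps.*

*Proof.* While all fronts have at most $n/\mu^2$ nodes, at most $n/\mu$ nodes are used in the first $\lfloor D\rfloor$ steps. With probability $1-O(n^{-3})$, a front of size $y$ is then followed by one of size at least
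$$\mu y\Big(1-\frac2\mu-3\sqrt{\frac{\log n}{\mu y}}\Big).$$
The sizes at least double, so the relative losses sum to $o(1)$. After $j$ steps the front thus has at least $\mu^j/2$ nodes. It exceeds $n/\mu^2$ within $\lfloor D\rfloor$ steps, and at that moment only $o(n)$ nodes are used.

Take $\lceil n/\mu^2\rceil$ nodes of that front. W.h.p., they have between $n/(2\mu)$ and $2n/\mu$ unused neighbors, and these in turn have at least $n/4$ further unused neighbors. Each remaining node is adjacent to one of the latter with probability at least $1-e^{-\mu/4}$. A union bound completes the proof. ∎
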